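# On a Three-Point Condition Number for Preconditioned Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitening frees regularized loss minimization from the conditioning of the data and from the regularization parameter. What remains is the ratio $L/\beta$ of the largest to the smallest curvature of the scalar loss, and an accelerated method needs about $\sqrt{L/\beta}$ passes. We show that a different quantity governs the problem once the preconditioner may be updated. The *three-point condition number* $\chi$ compares two secant slopes of the derivative of the loss only when they share an endpoint. It lies between $\sqrt{L/\beta}$ and $L/\beta$.

For every loss with finite $\chi$, we give a method that converges at the rate $(\sqrt\chi-1)/(\sqrt\chi+1)$ per weighted ridge regression, on all data, and that can be run with logarithmically many whitenings. For logarithmic losses whose optimal predictions lie in known intervals, the number of passes falls from $(L/\beta)^{1/2}$ to $(L/\beta)^{1/4}$, up to logarithmic factors.

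We also prove a converse for every convex loss of the residual. Three points of short description with slope ratio $\chi$ suffice to simulate Boolean circuits of depth $\sqrt\chi$, up to a factor logarithmic in the size of the resulting, quasi-polynomially large, instance. For loss families in which such points attain $\chi$, no parallel algorithm with polynomial work and polylogarithmic overhead improves the exponent $1/2$, even with unlimited preprocessing of the features, unless every circuit of size $S$ has an equivalent of depth $(\log S)^{O(\log\log S)}$. Under a non-collapse hypothesis for circuit depth, we determine exactly which convex losses of the residual with polynomial growth can be minimized in polylogarithmic parallel time.

## 1 Introduction

Linear predictors are commonly trained by regularized loss minimization (RLM):

$$\min_{w\in\mathbb R^d}\;F(w)=\frac1n\sum_{i=1}^n\ell_i(x_i^\top w)+\frac\lambda2\|w\|_2^2. \tag{1}$$

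Here $x_i$ is a feature vector, $\ell_i=\ell(\cdot,y_i)$ is a convex loss, and $\lambda>0$. First-order methods slow down as $\lambda$ decreases. Yang, Jin, Zhu and Lin [1] asked whether this dependence can be removed, and which property of the loss allows data preconditioning to remove it.

Their sufficient condition is $\ell_i''\ge\beta>0$. Suppose that also $\ell_i''\le L$, and whiten the data with the matrix $\frac\lambda\beta I+\frac1n\sum_ix_ix_i^\top$. The Hessian of $F$ then lies between $\beta I$ and $LI$, so accelerated gradient descent needs $\tilde O(\sqrt{L/\beta})$ passes. The ratio $L/\beta$ equals one for the square loss, but it is large for most other losses. No linear change of variables reduces it, as the case $n=d=1$ with small $\lambda$ shows. It is therefore natural to regard $L/\beta$ as the intrinsic difficulty of the loss.

We show that a smaller quantity plays this role. Write $\ell'[z,u]=(\ell'(u)-\ell'(z))/(u-z)$ for a secant slope of $\ell'$. Then

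$$\frac L\beta=\sup_{z,u,z',v}\frac{\ell'[z,u]}{\ell'[z',v]},\qquad\text{whereas}\qquad\chi=\sup_{z,u,v}\frac{\ell'[z,u]}{\ell'[z,v]}.$$

For the loss $-\log z$ on $[a,b]$, which appears in Gamma regression, Poisson inverse problems and portfolio selection, $L/\beta=(b/a)^2$ and $\chi=b/a$.

Our results are as follows.

(i) If each example carries a slowly changing weight in the preconditioner, then (1) is solved at the accelerated rate with $\chi$ in place of $L/\beta$. The bound does not involve $n$, $d$, $\lambda$ or the data (Theorem 1). Logarithmically many whitenings suffice (Theorem 2).

(ii) Every convex loss of the residual can simulate circuits whose depth is nearly the square root of its three-point condition number, measured at a given bit length (Theorem 3). For loss families that attain $\chi$ at points of logarithmic bit length, the exponent $1/2$ is then optimal among parallel algorithms with polynomial work and polylogarithmic overhead, unless all circuits admit a drastic depth reduction (Theorem 4).

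(iii) Assuming that circuit depth does not collapse, we obtain a necessary and sufficient condition for a loss of the residual with polynomial growth to admit polylogarithmic parallel time (Theorem 5).

## 2 Related Work

The preconditioner of [1] is fixed before the optimization starts. Sketching [2] and leverage score sampling [3] make such preconditioners cheaper. These works treat the square loss or retain a dependence on a global curvature ratio.

Other methods change the weights of the examples. Newton's method converges linearly when the Hessians at different points are comparable [4], which for a scalar loss is again a bound on $L/\beta$. Ball acceleration [5] exploits local comparability and pays for the distance to the optimum. Interior point methods [6] and methods for $\ell_p$ regression [7, 8] need no curvature ratio, but their iteration counts grow polynomially with the dimension. They can be preferable when the dimension is small. To our knowledge, $\sqrt{L/\beta}$ was the best bound that depends on the loss alone.

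Our iteration is Peaceman–Rachford splitting [9] in a variable diagonal metric. The closest result is that of Giselsson and Boyd [10], who prove the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in a fixed metric. In our setting their $\kappa$ is $L/\beta$. Varying the penalty is an established idea [11, 12], and so is matching it to local slopes in circuit simulation [13]. The usual analyses treat a change of metric as an error that must be summable. In our analysis the metric may change forever, and the changes themselves supply part of the contraction.

Lower bounds for parallel convex optimization are usually proved for an oracle [14, 15], and they do not apply to an algorithm that reads the data. Linear programming is P-complete [16]. Kalai, Raz and Regev [17] showed, by a quasi-polynomial reduction, that it remains hard to approximate after unlimited preprocessing of the constraints. We adopt their notion of preprocessing. Our simulation borrows the sum-check technique [18] and the layer-by-layer scheme of [19]. The new points are that it needs only three points on the graph of $\ell'$ and that it attains the exponent of the upper bound.

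## 3 Preliminaries

**Definition 1.** Let $\ell$ be differentiable and strictly convex on an interval $I$. For $z\in I$, let $m(z)$ and $M(z)$ be the infimum and supremum of $\ell'[z,u]$ over $u\in I\setminus\{z\}$. The *three-point condition number* is

$$\chi(\ell;I)=\sup_{z\in I}M(z)/m(z).$$

We write $\chi(\ell)$ when $I=\mathbb R$. The strong convexity and smoothness constants of $\ell$ are $\beta=\inf m$ and $L=\sup M$.

**Lemma 1.** (a) $\sqrt{L/\beta}\le\chi(\ell;I)\le L/\beta$.

(b) Let $I=[a,b]$. Extend $\ell$ to a function $\ell_I$ on $\mathbb R$ by continuing $\ell'$ linearly on both sides with slope $\bar\sigma=\ell'[a,b]$. Then $\chi(\ell_I)=\chi(\ell;I)$.

*Proof.* (a) The upper bound is immediate. Two secants with a common endpoint have ratio at most $\chi$. For any other two, $\ell'[z,u]\le\chi\,\ell'[u,v]\le\chi^2\,\ell'[v,z']$.

(b) For $z\in I$, the slope $\bar\sigma$ is a convex combination of the slopes from $z$ to the endpoints, so it lies in $[m(z),M(z)]$. Now take any $z\in\mathbb R$, and let $\bar z$ be its projection onto $I$. Every slope $\ell_I'[z,u]$ is a convex combination of $\bar\sigma$ and a slope from $\bar z$ within $I$. It therefore lies in $[m(\bar z),M(\bar z)]$. ∎

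Suppose that the optimal predictions are known to lie in given intervals. Replacing each loss by its extension preserves the equation $\nabla F(w_*)=0$, and hence the minimizer. We may therefore work with losses defined on $\mathbb R$.

There is a direct way to use $\chi$. Around the current prediction $z$, the loss lies between two quadratics with curvatures $m(z)$ and $M(z)$. Minimizing the upper one reduces the optimality gap by a factor $1-1/\chi$. By Lemma 1, this guarantee never improves on whitening followed by acceleration. The usual analysis of momentum does not apply either, because it needs a fixed norm. This leaves three questions: how the weights should move, how often the data must be whitened, and whether any other algorithm does better.

## 4 Theory

### 4.1 Data Preconditioning with Drifting Weights

**Assumption 1.** There is a known $\chi>1$ with $\chi(\ell_i)\le\chi$ for all $i$.

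Let $\beta_i$ and $L_i$ be the constants of $\ell_i$. The method uses functions $m_i,M_i$ with

$$\beta_i\le m_i(z)\le\ell_i'[z,u]\le M_i(z)\le L_i\quad(u\ne z),\qquad M_i(z)\le\chi\, m_i(z).$$

Those of Definition 1 qualify. Put $\theta=(\sqrt\chi-1)/(\sqrt\chi+1)$.

The method keeps a linear model $z\mapsto c_i+\rho_iz$ of each $\ell_i'$. Initially $c_i=\ell_i'(0)$ and $\rho_i=\sqrt{m_i(0)M_i(0)}$. Iteration $t=0,1,\dots$ has three steps.

1. Solve the weighted ridge regression
$$H_t=\lambda I+\frac1n\sum_i\rho_ix_ix_i^\top,\qquad w_t=-H_t^{-1}\,\frac1n\sum_ic_ix_i.$$

2. For each $i$, find the unique $z_i$ with
$$\ell_i'(z_i)+\rho_iz_i=c_i+2\rho_i\,x_i^\top w_t.$$

3. For each $i$, with $m=m_i(z_i)$ and $M=M_i(z_i)$, compute
$$\hat\rho_i=\frac{2mM+(m+M)\rho_i}{m+M+2\rho_i}. \tag{2}$$
Let $\rho_i^+$ be the point of $[\theta^2\rho_i,\theta^{-2}\rho_i]$ nearest to $\hat\rho_i$. The new model has slope $\rho_i^+$ and intercept $c_i^+=\ell_i'(z_i)-\rho_i^+z_i$.

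The analysis rests on the next inequality. It holds for every old weight $\rho$, however badly that weight fits the current point.

**Lemma 2.** Let $0<m\le M\le\chi m$ and $\rho>0$, and define $\rho^+$ as in Step 3. Then for all $\sigma\in[m,M]$,

$$\frac{|\sigma-\rho^+|}{\sqrt{\rho^+}}\le\theta\,\frac{\sigma+\rho}{\sqrt\rho}. \tag{3}$$

*Proof.* We first prove (3) with $\hat\rho$ in place of $\rho^+$. The function $\sigma\mapsto(\sigma-\hat\rho)/(\sigma+\rho)$ is increasing. Its values at $m$ and $M$ are $\mp(M-m)/(m+M+2\rho)$. Hence $\hat\rho\in[m,M]$, and

$$\frac{\rho}{\hat\rho}\Big(\frac{\sigma-\hat\rho}{\sigma+\rho}\Big)^2\le\frac{(M-m)^2}{(m+M+2\rho)(m+M+2mM/\rho)}\le\frac{(M-m)^2}{(m+M+2\sqrt{mM})^2}\le\theta^2.$$

The middle step is the Cauchy–Schwarz inequality.

Suppose that $\rho^+=\theta^{-2}\rho<\hat\rho$. If $\sigma\ge\rho^+$, the left side of (3) is at most $\sigma/\sqrt{\rho^+}=\theta\sigma/\sqrt\rho$. If $\sigma<\rho^+$, it increases when $\rho^+$ is replaced by $\hat\rho$.

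Suppose that $\rho^+=\theta^2\rho>\hat\rho$. If $\sigma\le\rho^+$, the left side is at most $\sqrt{\rho^+}=\theta\sqrt\rho$. If $\sigma>\rho^+$, it again increases when $\rho^+$ is replaced by $\hat\rho$. ∎

### 4.2 Convergence Rate

Write $\|v\|_H^2=v^\top Hv$, and let $w_*$ be the minimizer of (1).

**Theorem 1.** Under Assumption 1, for all data and all $\lambda>0$,

$$\|w_t-w_*\|_{H_t}\le\sqrt\chi\,\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^t\|w_*\|_{H_0},$$

and $F(w_t)-F(w_*)\le\chi^5\theta^{2t}\,(F(0)-F(w_*))$.

*Proof.* Let $z_i^*=x_i^\top w_*$. We measure the error of each linear model at the optimal prediction:

$$r_i=c_i+\rho_iz_i^*-\ell_i'(z_i^*),\qquad e_t^2=\frac1n\sum_i\frac{r_i^2}{\rho_i}.$$

Put $\Delta=w_t-w_*$ and $a_i=x_i^\top\Delta$. The equation $\nabla F(w_*)=0$ gives $H_t\Delta=-\frac1n\sum_ir_ix_i$. Thus $\|\Delta\|_{H_t}^2=-\frac1n\sum_ir_ia_i$, and the Cauchy–Schwarz inequality yields

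$$\|w_t-w_*\|_{H_t}\le e_t. \tag{4}$$

The same identity gives

$$\frac1n\sum_i\frac{(r_i+2\rho_ia_i)^2}{\rho_i}=e_t^2-4\lambda\|\Delta\|_2^2\le e_t^2. \tag{5}$$

Choose $\sigma_i\in[m_i(z_i),M_i(z_i)]$ with $\ell_i'(z_i)-\ell_i'(z_i^*)=\sigma_i(z_i-z_i^*)$. Steps 2 and 3 then say that

$$r_i+2\rho_ia_i=(\sigma_i+\rho_i)(z_i-z_i^*),\qquad r_i^+=(\sigma_i-\rho_i^+)(z_i-z_i^*).$$

Lemma 2 and (5) imply $e_{t+1}\le\theta e_t$.

Initially $r_i=(\rho_i-\sigma)z_i^*$ for some $\sigma\in(0,\sqrt\chi\,\rho_i]$, so $e_0\le\sqrt\chi\,\|w_*\|_{H_0}$. With (4), this proves the first claim.

Each new weight lies between $\rho_i$ and $\hat\rho_i$, so the weights stay in $[\beta_i,L_i]$. Since $L_i\le\chi^2\beta_i$, the gap $F(w)-F(w_*)$ is within a factor $\chi^2$ of $\frac12\|w-w_*\|_{H_t}^2$, for every $w$ and $t$. This proves the second claim. ∎

**Remark 1:** If $m$ and $M$ are constant, then $\sqrt{mM}$ is the fixed point of (2), and we recover the rate of [10]. When the weight is far from the relevant slopes, a step with a frozen weight contracts very little. In that situation the correct direction for the weight is known, and moving it reduces $r_i^2/\rho_i$. Lemma 2 says that the two effects together always give the accelerated rate.

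**Remark 2:** For $-\log z$ on $[a,b]$, we may take $m(z)=1/(b\bar z)$ and $M(z)=1/(a\bar z)$, where $\bar z$ is the projection of $z$ onto $[a,b]$. Step 2 is then a linear or quadratic equation.

### 4.3 Efficient Data Preconditioning

Factoring $H_t$ in every iteration would be wasteful, and the clipping in Step 3 makes it unnecessary. A *whitening* is one computation of a matrix $H_t^{-1/2}$. A *pass* consists of $O(1)$ products with the data matrix, its transpose and the last whitening matrix, together with the scalar Steps 2 and 3.

**Theorem 2.** Let Assumption 1 hold with $\chi\ge4$, and let $0<\epsilon<1$. A point $w$ with $F(w)-F(w_*)\le\epsilon\,(F(0)-F(w_*))$ can be found with $O(\log(\chi/\epsilon))$ whitenings and $O(\sqrt\chi\,\log\chi\,\log(\chi/\epsilon))$ passes.

*Proof.* Whiten once every $\lceil\sqrt\chi\,\rceil$ iterations. Since $\theta^2H_t\preceq H_{t+1}\preceq\theta^{-2}H_t$, the current matrix is within an absolute constant factor of the last whitened one. Each pass of preconditioned gradient descent on Step 1 therefore reduces the $H_t$-norm of its error by a constant factor.

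Let $E_t=2\sqrt\chi\,\theta^{t/2}\|w_*\|_{H_0}$ and $\delta=(\theta^{-1/2}-1)/2=\Theta(\chi^{-1/2})$. We maintain $e_t\le E_t$, and in place of $w_t$ we use a point $\tilde w_t$ with $\|\tilde w_t-w_t\|_{H_t}\le\delta E_t$. This changes the square root of the left side of (5) by at most $2\delta E_t$. Hence $e_{t+1}\le\theta(1+2\delta)E_t=E_{t+1}$.

Start each solve at $\tilde w_{t-1}$, or at $0$ when $t=0$. By (4), its initial error is $O(E_t)$, so $O(\log\chi)$ passes suffice. Finally $\|\tilde w_t-w_*\|_{H_t}\le2E_t$, and we conclude as in Theorem 1 after $O(\sqrt\chi\log(\chi/\epsilon))$ iterations. ∎

To compare this method with arbitrary algorithms, we measure parallel time. From now on the loss is a function of the residual, $\ell_i(z)=\varphi(z-y_i)$, with $\varphi:\mathbb R\to\mathbb R$ convex. All circuits are Boolean with fan-in two, their size includes the inputs, and logarithms of sizes are to base two.

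**Definition 2.** An instance has *size* $\nu$ if $n,d,1/\lambda\le\nu$, and if $\lambda$, the labels and the entries of $X=(x_1,\dots,x_n)$ are fractions of at most $\nu$ bits and of magnitude at most $\nu$. A *solver* for $(\varphi,X,\lambda,\nu)$ is a circuit that maps the labels to a vector $w$ with $\|w-w_*\|_2\le1/\nu$.

A solver may depend on $X$ in any way. In particular, every data preconditioner is available to it at no cost.

**Proposition 1.** If the constants $L$, $1/\beta$ and $|\varphi'(0)|$ of $\varphi$ are at most $\nu$, then there are solvers of size $\nu^{O(1)}$ and depth $\sqrt{\chi(\varphi)}\,\log^{O(1)}\nu$.

The proof, in Appendix A, runs the method above in finite precision.

### 4.4 Limits of Data Preconditioning

An instance of bounded size cannot exploit arbitrarily fine features of the loss. We therefore measure the three-point condition number at a given bit length. Below, $\varphi'$ is the right derivative, so $\varphi$ need not be smooth.

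**Definition 3.** For an integer $h\ge1$, let $G_h=2^{-h}\mathbb Z\cap[-2^h,2^h]$. Let $\chi_h(\varphi)$ be the largest $\chi\in[1,2^h]$ for which there are $z_0\in G_h$ and $z_1,z_2\in G_h\setminus\{z_0\}$ with

$$|\varphi'(z_0)|,\ |\varphi'(z_1)|\le2^h,\qquad\varphi'[z_0,z_1]\ge\max\{2^{-h},\ \chi\,\varphi'[z_0,z_2]\}.$$

If there is no such $\chi$, put $\chi_h(\varphi)=1$.

**Theorem 3.** There are absolute constants $0<c<1<C$ with the following property. Let $\varphi$ be any convex function on $\mathbb R$, let $h\ge1$, and let $\mathcal C$ be a one-output circuit of size $S\ge2$ and depth

$$1\le T\le\frac{c\,\sqrt{\chi_h(\varphi)}}{h^4\log S}.$$

Then there are $X$ and $\lambda$, and labels $y(s)$ for each input $s$ of $\mathcal C$, that form instances of size $\nu=S^{Ch^4}$. Circuits of size $\nu^{O(1)}$ and depth $\log^{O(1)}\nu$ compute $y(s)$ from $s$. Such circuits also compute $\mathcal C(s)$ from $s$ and any $w$ within distance $1/\nu$ of the minimizer.

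Theorem 3 is unconditional and is proved in Appendix B. The next two theorems are derived from it in Appendix C.

**Theorem 4.** Let $K$ be an integer, and let $\varphi_1,\varphi_2,\dots$ be losses with

$$\chi_{Kj}(\varphi_j)\ge2^j,\qquad\chi(\varphi_j)\le K2^j,$$

whose constants $L$, $1/\beta$ and $|\varphi_j'(0)|$ are at most $2^{Kj}$. Consider all instances with a loss $\varphi_j$ and size $\nu\ge2^{Kj}$.

(a) They have solvers of size $\nu^{O(1)}$ and depth $\chi(\varphi_j)^{1/2}\log^{O(1)}\nu$.

(b) Suppose that, for some $\delta>0$, they have solvers of size $\nu^{O(1)}$ and depth $\chi(\varphi_j)^{1/2-\delta}\log^{O(1)}\nu$. Then every circuit of size $S$ has an equivalent circuit of depth $(\log S)^{O(\log\log S)}$.

The conclusion of (b) would give every problem in P circuits of depth $N^{o(1)}$ on inputs of length $N$. For comparison, the classical general depth bound is $O(S/\log S)$ [20].

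For a single loss we use the following hypothesis. It is a strong, nonuniform form of the statement that the NC hierarchy does not collapse.

**Assumption 2.** For every $a$ there is an $a'$ such that, for all large $S$, some circuit of size $S$ and depth $\log^{a'}S$ has no equivalent circuit of depth $\log^aS$.

**Theorem 5.** Let $\varphi$ be convex on $\mathbb R$, with $|\varphi'|$ bounded by a polynomial. Then there are solvers of size $\nu^{O(1)}$ and depth $\sqrt{\chi_h(\varphi)}\,\log^{O(1)}\nu$, where $h=O(\log\nu)$ and the constants may depend on $\varphi$. Under Assumption 2, solvers of depth $\log^{O(1)}\nu$ exist for all instances if and only if $\chi_h(\varphi)$ is bounded by a polynomial in $h$.

**Remark 3:** The smooth losses with $\varphi''\ge\beta$ on $\mathbb R$, which [1] covers, are on the easy side. So is a loss with $\varphi''(z)=1/\log(2+|z|)$. The hinge, logistic and Huber losses, and $|z|^p$ for $p\ge1$ and $p\ne2$, have $\chi_h=2^{\Omega(h)}$ and are on the hard side.

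**Remark 4:** The lower bounds have three restrictions. They are conditional and nonuniform. They use real labels. The hard instances have $\chi=\nu^{o(1)}$, so they do not limit bounds that contain a factor polynomial in the dimension.

## 5 Examples

We evaluate $\chi$ for several standard losses. Adding a linear function to a loss, or multiplying it by a positive number, does not change $\chi$. The table omits constant factors, and in the last two columns also logarithmic factors. We take $R,r\ge2$.

| Loss | Range | $L/\beta$ | $\chi$ | Passes, one whitening | Passes, Theorem 2 |
|---|---|---|---|---|---|
| $-\log z$ (Gamma) | $[1,R]$ | $R^2$ | $R$ | $R$ | $R^{1/2}$ |
| $-\sqrt z$ (inverse Gaussian) | $[1,R]$ | $R^{3/2}$ | $R$ | $R^{3/4}$ | $R^{1/2}$ |
| $1/z$ | $[1,R]$ | $R^3$ | $R^2$ | $R^{3/2}$ | $R$ |
| $\sqrt{1+z^2}$ (pseudo-Huber) | $[-r,r]$ | $r^3$ | $r^2$ | $r^{3/2}$ | $r$ |
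| $\log(1+e^{-z})$ (logistic) | $[-r,r]$ | $e^r$ | $e^r/r$ | $e^{r/2}$ | $e^{r/2}$ |
| $e^z$ (Poisson) | $[-r,r]$ | $e^{2r}$ | $e^{2r}/r$ | $e^r$ | $e^r$ |

In the first three rows, $\ell''$ is proportional to $z^{-\alpha}$ with $\alpha>1$. Then $\ell'[z,u]\asymp z^{1-\alpha}/u$ for $z<u$, and so $M(z)/m(z)\asymp Rz^{\alpha-2}$.

For the pseudo-Huber and logistic losses and $z\ge0$, we have $M(z)\asymp1/(1+z)$. The corresponding values of $m(z)$ are of order $(1+z)^{-2}/r$ and $e^{-z}/(1+r-z)$. For $e^z$, we have $M(z)\asymp e^r/(1+r-z)$ and $m(z)\asymp e^z/(1+r+z)$.

In each row, three integers attain $\chi$ up to a constant factor. Theorem 4 therefore applies to the extensions $\ell_I$ on growing ranges, used as losses of the residual. We do not claim that every residual of a hard instance lies in $I$. The first four rows give polynomial improvements over a fixed whitening. In the last two rows, the exponential dependence on $r$ that appears in [1] is necessary for the extended losses, in the sense of Theorem 4.

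## 6 Conclusions

The three-point condition number describes what is left of the difficulty of a loss after the data have been preconditioned as well as possible. A rational update of the example weights achieves the accelerated rate in this quantity. Conversely, any three points that exhibit it can be used to carry out a computation of nearly matching depth. Two questions remain open here: whether the method has a stochastic version with the same dependence on $\chi$, and whether Theorem 3 holds with instances of polynomial size.

## Appendix A: Proof of Proposition 1

Run the method with $\chi=\max\{4,\chi(\varphi)\}\le\nu^{O(1)}$. Since $\|w_*\|_2\le\|\nabla F(0)\|_2/\lambda$, the numbers $z_i^*$ and $\ell_i'(z_i^*)$ have magnitude $\nu^{O(1)}$. The proofs of (4) and of $e_{t+1}\le\theta e_t$ apply to any state with positive weights. We may thus start from $c_i=0$ and $\rho_i=L$, and round during the run.

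Round to a grid of spacing $\nu^{-C}$ in two places. Before Step 2, round $c_i+2\rho_ix_i^\top w_t-\rho_iy_i$. At the start and after Step 3, round the state $(c_i,\rho_i)$. For a large constant $C$ and $O(\sqrt\chi\log\nu)$ iterations, the weights stay in $[\beta/2,2L]$. Each rounding adds at most $\nu^{O(1)-C}$ to the bound on $e_t$. In particular $e_t$, and therefore each $|c_i|$, stays below $\nu^{O(1)}$. At the end, $\|w_t-w_*\|_2\le e_t/\sqrt\lambda\le1/(2\nu)$.

The quantities $z_i-y_i$, $\varphi'(z_i-y_i)$ and $\rho_i^+$ now depend on only $O(\log\nu)$ bits. They can be read, to the required accuracy, from a table of size $\nu^{O(1)}$. Step 1 is a rational linear system, which is solved exactly in polynomial size and polylogarithmic depth [21]. ∎

## Appendix B: Proof of Theorem 3

We first derive a bilinear identity that holds for every pair $s,s'$ of inputs to the circuit. The identity then serves as an approximate dual solution for an instance of (1).

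Write $\chi=\chi_h(\varphi)$, $k=6h$, $D=\lceil\log(S+1)\rceil$ and $W=2^D$. All vectors and matrices in B.1 and B.2 are over $\mathbb F_2$.

### B.1 Records

A *chain* consists of independent uniform matrices $R_1,\dots,R_D\in\mathbb F_2^{k\times2k}$. It defines

$$P_0=(1,0,\dots,0)^\top\in\mathbb F_2^{k\times1},\qquad P_j=R_j\begin{pmatrix}P_{j-1}&0\\0&P_{j-1}\end{pmatrix}\in\mathbb F_2^{k\times2^j},\qquad P=P_D.$$

The *seed* consists of four independent chains, with final matrices $P,P',Q,Q'$.

A bit-valued function of the seed and the input is *multi-affine* if it is affine in each seed matrix when everything else is fixed. A *record* $V$ is a finite set of multi-affine bits. Its collision kernel is the real-valued function

$$K_V(s,s')=\Pr_{\rm seed}[\,V\text{ takes the same value on }s\text{ and on }s'\,].$$

We enlarge records by two moves.

- A *free move* adds a multi-affine bit that is determined by the seed and the bits already present. It does not change $K_V$.
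- A *peel* applies when the record contains the $k$ bits of $Ra$, where $R$ is a seed matrix and $a\in\mathbb F_2^{2k}$ does not depend on $R$. It adds one entry $b$ of $a$. This entry is multi-affine, as one sees by fixing $R$.

A legal move remains legal in any larger record.

**Lemma 3.** For a peel, $K_V(s,s')-K_{V\cup\{b\}}(s,s')$ has the form

$$\mathcal E(s,s')=2^{-k}\,\mathbb E_\omega\Big[\mathbf 1\{b_\omega(s)\ne b_\omega(s')\}\,(-1)^{o_\omega(s)+o_\omega(s')+\langle\xi_\omega(s),\xi_\omega(s')\rangle}\Big]. \tag{6}$$

Here $\omega$ is a uniform string of at most $8k^2D+|V|$ bits, $b_\omega$ and $o_\omega$ take values in $\mathbb F_2$, and $\xi_\omega$ takes values in $\mathbb F_2^{2k}$.

*Proof.* The difference is the probability that $V$ agrees on $s$ and $s'$ while $b$ does not. Let $\alpha$ be the column of $R$ that multiplies $b$. Let $\omega$ consist of the rest of the seed and a uniform $Y\in\mathbb F_2^{V}$. By multi-affinity we can write

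$$Ra=b\alpha+g,\qquad\langle Y,V\rangle=\langle l,\alpha\rangle+l_0,$$

where $b,g,l,l_0$ depend only on $\omega$ and the input, and $b,g$ do not depend on $Y$. We mark their values at $s'$ by a prime.

If $b\ne b'$, agreement of $V$ forces $\alpha=g+g'$, which has probability $2^{-k}$. At this $\alpha$, the indicator of agreement equals

$$\mathbb E_Y(-1)^{\langle l+l',\,g+g'\rangle+l_0+l_0'}.$$

Put $o=\langle l,g\rangle+l_0$. Put $\xi=(l,g)$ if $b=0$ and $\xi=(g,l)$ if $b=1$. When $b\ne b'$, we have $\langle\xi,\xi'\rangle=\langle l,g'\rangle+\langle l',g\rangle$, which gives (6). ∎

### B.2 Following the Circuit

**Lemma 4.** Suppose that a record contains $Pu$ and $Qv$ for two different chains. The vectors $u,v\in\mathbb F_2^W$ may depend on the input and on the other two chains, provided that all products $u_iv_j$ are multi-affine. Then $\langle u,v\rangle$ can be added with $6k^2D$ peels and $O(k^2D)$ new bits.

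*Proof.* Let $R_j$ and $\bar R_j$ be the seed matrices of the two chains. Cut $u$ and $v$ into consecutive blocks $u_{j,i}$ and $v_{j,i}$ of length $2^j$, indexed from $i=0$. Define

$$Z_j=\sum_i(P_ju_{j,i})(Q_jv_{j,i})^\top.$$

The matrix $Z_D=(Pu)(Qv)^\top$ is added by free moves. The top left entry of $Z_0$ is $\langle u,v\rangle$. Moreover $Z_j=R_jN_j\bar R_j^\top$, where

$$N_j=\sum_i\begin{pmatrix}P_{j-1}u_{j-1,2i}\\P_{j-1}u_{j-1,2i+1}\end{pmatrix}\begin{pmatrix}Q_{j-1}v_{j-1,2i}\\Q_{j-1}v_{j-1,2i+1}\end{pmatrix}^{\!\top}$$

depends on neither $R_j$ nor $\bar R_j$.

From the columns of $Z_j$, we obtain $N_j\bar R_j^\top$ with $2k^2$ peels. From the rows of that matrix, we obtain $N_j$ with $4k^2$ peels. The sum of the two diagonal blocks of $N_j$ is $Z_{j-1}$.

Every new bit is a sum of terms $fg\,u_iv_j$, where $f$ and $g$ are multi-affine functions of the first and the second chain respectively. Hence every new bit is multi-affine. ∎

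Let $v^t(s)\in\mathbb F_2^W$ list the constant $1$ and the values of all inputs and gates of depth at most $t$, with zeros elsewhere.

**Lemma 5.** Let $V_{\rm in}$ be the record $Pv^0$. There is a record $V_{\rm out}$ that contains the bit $\mathcal C(s)$ and such that $K_{V_{\rm in}}-K_{V_{\rm out}}$ is a signed sum of $\tau\le54k^4DT$ kernels of the form (6). All records involved have $O(k^4D)$ bits.

*Proof.* Suppose that $v$ and $\tilde v$ depend only on the input, and that $\tilde v_i=v^\top J_iv$ for fixed matrices $J_i$. We show how to add $P'\tilde v$ to a record that contains $Pv$.

An entry of $P'\tilde v$ equals $v^\top Jv$, where $J$ is a multi-affine function of the chain of $P'$. For each row $a$ of $QJ$, add $Q'a$ by free moves, and apply Lemma 4 to $Pv$ and $Q'a$. This adds the $k$ bits of $QJv$. Then apply Lemma 4 to $Pv$ and $Q(Jv)$, which adds $v^\top Jv$. For all $k$ entries, this takes $k(k+1)$ applications of the lemma, or at most $12k^4D$ peels.

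Every Boolean function of two bits is quadratic over $\mathbb F_2$. Hence the entries of $v^t$ are quadratic forms in $v^{t-1}$. The entries of $v^{t-1}$ are also quadratic forms in $v^t$, since $x^2=x$. We thus have one sequence of moves from $Pv^{t-1}$ to $P'v^t$, and another from $P'v^t$ to $Pv^{t-1}$.

Starting from either of these two records, we can run both sequences, and we reach the same final record. By Lemma 3, $K_{Pv^{t-1}}-K_{P'v^t}$ is a signed sum of at most $48k^4D$ kernels (6). Since $P$ and $P'$ have the same distribution, $K_{P'v^t}=K_{Pv^t}$, and the differences telescope over $t$.

Finally, apply Lemma 4 to $Pv^T$ and $Qa$, where $a$ is the unit vector of the output gate. The resulting record is $V_{\rm out}$. ∎

### B.3 A Bilinear Identity

Pad all the strings $\omega$ to a common even length $O(k^4D)$, and let $\Omega$ be their range.

A collision kernel is a Gram matrix. Let $\psi(s)$ be the normalized indicator vector of the pairs (seed, value of $V$ on that seed and $s$). Then $K_V(s,s')=\langle\psi(s),\psi(s')\rangle$. This defines rational unit vectors $\psi_{\rm in}(s)$ and $\psi_{\rm out}(s)$.

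**Lemma 6.** Fix a sign $\varsigma\in\{\pm1\}$ and an integer $0\le j\le2k$. Put $\mu=2^{1-k}/|\Omega|$ and $n=4^{k+1}\tau|\Omega|$. There are vectors $A(s),B(s)\in\{0,1\}^n$ with disjoint supports, and rational vectors $U(s),U^\dagger(s)$ whose first block is $\psi_{\rm out}(s)$, such that for all $s,s'$,

$$\langle\psi_{\rm in}(s),\psi_{\rm in}(s')\rangle=\langle U^\dagger(s),U(s')\rangle+\varsigma\mu\,\langle A(s),B(s')\rangle, \tag{7}$$

$$\mu\|A(s)\|_1=2\tau2^{j-k},\qquad\mu\|B(s)\|_1=2\tau2^{k-j},\qquad\|U(s)-U^\dagger(s)\|_2^2=2\tau2^{-k}. \tag{8}$$

*Proof.* By Lemma 5, we can write $K_{V_{\rm in}}-K_{V_{\rm out}}=\varsigma\sum_{t\le\tau}(-1)^{\pi_t}\mathcal E_t$ with $\pi_t\in\mathbb F_2$.

Fix $t$ and $\omega$, and drop them from the notation of (6). Split $\xi=(\xi_1,\xi_2)$ into $j$ and $2k-j$ bits. For every $i=(\bar b,\bar o,\eta_1,\eta_2)\in\mathbb F_2\times\mathbb F_2\times\mathbb F_2^j\times\mathbb F_2^{2k-j}$, define

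$$A_i(s)=\mathbf 1\{b(s)=\bar b,\ \ \xi_2(s)=\eta_2,\ \ o(s)+\langle\xi_1(s),\eta_1\rangle=\bar o\},$$

$$B_i(s)=\mathbf 1\{b(s)\ne\bar b,\ \ \xi_1(s)=\eta_1,\ \ o(s)+\langle\xi_2(s),\eta_2\rangle=\bar o+\pi_t\}.$$

The supports are disjoint, and they have $2^j$ and $2^{2k-j}$ elements. For given $s$ and $s'$, at most one index satisfies $A_i(s)B_i(s')=1$. Such an index exists exactly when $b(s)\ne b(s')$ and $o(s)+o(s')+\langle\xi(s),\xi(s')\rangle=\pi_t$. Therefore

$$2\sum_iA_i(s)B_i(s')=\mathbf 1\{b(s)\ne b(s')\}\Big(1+(-1)^{\pi_t+o(s)+o(s')+\langle\xi(s),\xi(s')\rangle}\Big).$$

Concatenating over $t$ and $\omega$ gives

$$K_{V_{\rm in}}(s,s')=K_{V_{\rm out}}(s,s')+\varsigma\mu\langle A(s),B(s')\rangle-\frac{\varsigma\mu}2\sum_{t,\omega}\mathbf 1\{b_{t,\omega}(s)\ne b_{t,\omega}(s')\}.$$

To absorb the last term, append to $\psi_{\rm out}(s)$ one coordinate for each triple $(t,\omega,\bar b)$. In $U(s)$ it equals $\sqrt{\mu/2}\,\mathbf 1\{b_{t,\omega}(s)=\bar b\}$. In $U^\dagger(s)$ it equals $-\varsigma\sqrt{\mu/2}\,\mathbf 1\{b_{t,\omega}(s)\ne\bar b\}$. This gives (7).

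The two appended blocks are orthogonal, and each has squared norm $\tau2^{-k}$. This completes (8). They are rational because $k$ and $\log|\Omega|$ are even. ∎

### B.4 The Instance

Let $z_0,z_1,z_2$ be the points of Definition 3. For $i=1,2$, put $p_i=z_i-z_0$ and $q_i=\varphi'(z_i)-\varphi'(z_0)$. Let $\bar q$ be the signed power of two with $\bar q/q_1\in(\frac12,1]$, and let $\varsigma$ be the sign of $p_2\bar q$. Define

$$f(x)=\frac{\varphi(z_0+p_2x)-\varphi(z_0)-\varphi'(z_0)\,p_2x}{|p_2\bar q|},\qquad\epsilon_1=\Big|\frac{p_1}{p_2}\Big|,\qquad\epsilon_2=\Big|\frac{q_2}{\bar q}\Big|.$$

The slope condition of Definition 3 gives $\epsilon_1\epsilon_2\le2/\chi$.

By convexity, the numerator of $f(x)$ is at least $0$ and at least $q_1(p_2x-p_1)$. It is therefore at least $\bar q(p_2x-p_1)$. At $x=1$ it is at most $p_2q_2$. Thus

$$f\ge0,\qquad f(x)\ge\varsigma x-\epsilon_1,\qquad f(0)=0,\qquad f(1)\le\epsilon_2. \tag{9}$$

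Choose the integer $j$ with $\chi^{-1/2}\le\epsilon_12^{j-k}<2\chi^{-1/2}$. Since $|\log\epsilon_1|\le2h+1$ and $\chi\le2^h$, we have $0\le j\le2k$. Moreover $\epsilon_22^{k-j}\le2\chi^{-1/2}$ and $2^{-k}\le\chi^{-1/2}$. Apply Lemma 6 with this $j$ and this $\varsigma$.

**The objective.** Let $\varepsilon=1/(40n)$. Let $\mathcal V$ be the span, over all inputs $s'$, of the vectors

$$w(s')=\big(U(s'),\ \varepsilon B(s'),\ \varepsilon\psi_{\rm in}(s')\big),$$

and let $\Pi$ be the orthogonal projector onto $\mathcal V$. With $\mathbf e_i$ the $i$-th unit vector of $\mathbb R^n$, the feature vectors are $x_i=\Pi\,(0,\ p_2\varepsilon^{-1}\mathbf e_i,\ 0)$. They do not depend on the input. For an input $s$, define

$$\Phi_s(w)=\frac12\|w\|_2^2+\mu\sum_{i=1}^nf(x_i^\top w/p_2)-\big\langle\Pi\,(0,0,\varepsilon^{-1}\psi_{\rm in}(s)),\,w\big\rangle.$$

A component of $w$ orthogonal to $\mathcal V$ only increases the first term. Hence the minimizer lies in $\mathcal V$.

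**The minimizer.** Write $w=(u,\varepsilon r,\varepsilon\psi)\in\mathcal V$, so that $x_i^\top w=p_2r_i$. By linearity, (7) extends to

$$\langle\psi_{\rm in}(s),\psi\rangle=\langle U^\dagger(s),u\rangle+\varsigma\mu\langle A(s),r\rangle.$$

On $\mathcal V$ we therefore have

$$\Phi_s(w)+\frac12\|U^\dagger(s)\|_2^2=\frac12\|u-U^\dagger(s)\|_2^2+\mu\sum_i\big(f(r_i)-\varsigma A_i(s)r_i\big)+\frac{\varepsilon^2}2\big(\|r\|_2^2+\|\psi\|_2^2\big).$$

By (8) and (9), the middle term is always at least $-2\tau\epsilon_12^{j-k}$. At the point $w(s)$, the supports of $A(s)$ and $r=B(s)$ are disjoint, so the whole right side is at most

$$\tau2^{-k}+2\tau\epsilon_22^{k-j}+10^{-3}.$$

The first block $u_*$ of the minimizer consequently satisfies

$$\frac12\|u_*-U^\dagger(s)\|_2^2\le\frac{9\tau}{\sqrt\chi}+10^{-3}.$$

If the constant $c$ is small enough, Lemma 5 gives $\tau\le\sqrt\chi/1000$. Then $\|u_*-U^\dagger(s)\|_2<0.15$.

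The coordinates of $\psi_{\rm out}$ fall into two halves according to the value of the output bit. The unit vector $\psi_{\rm out}(s)$ is supported on the half that belongs to $\mathcal C(s)$. Any vector within $1/4$ of $U^\dagger(s)$ thus reveals $\mathcal C(s)$, by a comparison of its norms on the two halves.

**Reduction to (1).** Put $\kappa=\mu/|p_2\bar q|$ and

$$g_s=\Pi\,(0,0,\varepsilon^{-1}\psi_{\rm in}(s))+\kappa\,\varphi'(z_0)\sum_ix_i.$$

Up to an additive constant, $\Phi_s(w)=\frac12\|w-g_s\|_2^2+\kappa\sum_i\varphi(z_0+x_i^\top w)$.

In $g_s$, replace $\varphi'(z_0)$ by a rational number that moves $g_s$ by at most $0.01$. By strong convexity, the minimizer moves by at most $0.01$. Now take $w-g_s$ as the variable and divide by $\kappa n$. The result is problem (1), with

$$\lambda=1/(\kappa n),\qquad y_i(s)=-z_0-x_i^\top g_s.$$

Adding $g_s$ to a $1/\nu$-accurate solution gives $U^\dagger(s)$ to within $1/4$.

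**Size and depth.** All dimensions and magnitudes, and $1/\lambda$, are at most $2^{O(k^4D)}=S^{O(h^4)}$. The same bound holds for bit lengths, by Cramer's rule applied to a basis of $\mathcal V$ chosen among the vectors $w(s')$.

Each entry of $\psi_{\rm in}(s)$ is determined by $k$ parities of $s$. The vectors $g_s$ and $y(s)$ are fixed rational affine functions of $\psi_{\rm in}(s)$. These quantities and the final comparison can all be computed in size $\nu^{O(1)}$ and depth $\log^{O(1)}\nu$. ∎

## Appendix C: Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Part (a) is Proposition 1.

For (b), we may assume $\delta<1/2$ and treat each output separately. Given a circuit of size $S$ and depth $T$, take the least $j\ge1$ with $c\,2^{j/2}\ge T(Kj)^4\log S$. Then $j=O(\log(2T\log S))$ and $\sqrt{\chi(\varphi_j)}=O(Tj^4\log S)$.

Combine Theorem 3, for $h=Kj$, with the assumed solver. We get an equivalent circuit whose size $S'$ and depth $T'$ satisfy

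$$\log S'\le C_1j^4\log S,\qquad T'\le T^{1-2\delta}(C_1j^4\log S)^{C_1}$$

for a constant $C_1$. Consequently there is a constant $C_2$ such that, whenever $T\ge(2\log S)^{C_2}$,

$$\log S'\le C_2(\log T)^4\log S,\qquad T'\le T^{1-\delta}.$$

Start from a circuit of size $S_0$, so that $T\le S_0$, and repeat the transformation until the condition fails. There are $O(\log\log S_0)$ rounds, and each multiplies $\log S$ by at most $C_2\log^4S_0$. At the end, $\log S\le(\log S_0)^{O(\log\log S_0)}$ and $T<(2\log S)^{C_2}$. ∎

**Proof of Theorem 5.** For the upper bound, let $h=\lceil C_3\log\nu\rceil$ for a large constant $C_3$. Let $\tilde\varphi'$ interpolate $\varphi'(z)+2^{-h}z$ linearly on the grid $G_h$. Extend it as in Lemma 1(b), and set $\tilde\varphi(0)=\varphi(0)$.

The minimizers for both losses lie in a ball of radius $\nu^{O(1)}$, with an exponent independent of $C_3$, because this bounds a subgradient at $0$ divided by $\lambda$. Since $\varphi'$ is monotone and polynomially bounded, the two objectives differ by at most $2^{-h}\nu^{O(1)}$ on this ball. By strong convexity, the minimizers are within $1/(2\nu)$ of each other.

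We next bound $\chi(\tilde\varphi)$. A ratio of slopes at three grid points has the form $\varrho=(\sigma_1+2^{-h})/(\sigma_2+2^{-h})$, where $\sigma_1$ and $\sigma_2$ are slopes of $\varphi'$. If $\varrho>2$, then $\sigma_1\ge\max\{2^{-h},\varrho\sigma_2\}$. Both $\varrho$ and the values of $|\varphi'|$ on the grid are at most $2^{h'}$, for some $h'\ge h$ with $h'=O(h)$. Hence $\varrho\le2\chi_{h'}(\varphi)$ in every case.

Now let $z\in[-2^h,2^h]$ be arbitrary, with nearest grid point $\bar z$, say $\bar z\le z$. The slope $\tilde\varphi'[z,u]$ is monotone in $u$ on each grid cell, so its extremes occur at grid points $u$. For $u\le\bar z$, it is a convex combination of grid slopes from $\bar z$. For $u>z$, it is within a factor $2$ of $\tilde\varphi'[\bar z,u]$. With Lemma 1(b), this gives $\chi(\tilde\varphi)\le8\chi_{h'}(\varphi)$.

Proposition 1, applied to $\tilde\varphi$ with a size parameter $\nu^{O(1)}$, proves the upper bound. It also proves the "if" direction.

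Conversely, suppose that solvers of depth $\log^{O(1)}\nu$ exist. Apply Theorem 3 with $S=2^h$. There is then a constant $a$ such that, for all large $h$, every circuit of size $2^h$ and depth at most $c\sqrt{\chi_h(\varphi)}/h^5$ has an equivalent circuit of depth $h^a$. Assumption 2 forces $c\sqrt{\chi_h(\varphi)}/h^5<h^{a'}$ for all large $h$. Hence $\chi_h(\varphi)$ is polynomially bounded. ∎
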